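# Worst-Case Robustness at Any Resolution with Lifted Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training needs an attack that nearly maximizes the loss. For deep networks, this is a non-concave problem with one variable per input coordinate. Robey et al. (2021) proposed replacing the maximization by Langevin sampling, but did not show that the sampler reaches the worst-case loss. We give a sampler that does, for smooth networks with arbitrary weights built from convolutions, attention, normalization, and pooling. It draws the network's globally pooled activations from a small random sketch and then uses Langevin dynamics to find a perturbation that produces them. The number of passes needed for accuracy $\varepsilon$ is independent of the image resolution and, given norm bounds, of the width. For a fixed sensitivity of the global layers it is $(G/\varepsilon)^{O(R^2/\varepsilon^2)}$, where $R$ is the receptive radius of the local layers and $G$ bounds their derivatives. We prove that this exponent is optimal in the query model, and that attacks using only input gradients need exponentially many queries in the input dimension. As a consequence, for networks with shared weights, robust learning under a nominal constraint can be solved for every data distribution in time linear in the number of pixels.

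## 1 Introduction

Adversarial training is the standard defense against small input perturbations [1]. Its statistical side is increasingly well understood, and optimal sample complexities are now known for learners that can minimize the empirical worst-case loss [2, 3]. Evaluating that loss is a different matter. Exact evaluation is NP-hard [4], and a network can defeat a gradient attack without being robust [5]. Robey, Chamon, Pappas, Hassani, and Ribeiro [6] proposed a way around this difficulty. They recast the inner maximization as a problem over perturbation distributions and sampled perturbations by Langevin dynamics. Two obstacles stand between this proposal and a guarantee.

The first is slow mixing. A distribution that nearly attains the worst-case loss must have low temperature, and general bounds for non-convex Langevin sampling are then exponential in the dimension [7, 8]. A useful analysis cannot wait for the chain to mix.

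The second is global interaction. Attention, normalization, and nonlinear heads couple all the pixels. They create plateaus and barriers that can be crossed only by moving a constant fraction of the pixels together. Independent noise almost never does this, so here the sampler itself must change.

**Contributions.** We overcome both obstacles and show that input dimension does not limit our ability to find worst-case perturbations.

- We give a Langevin attack that is near-optimal for convolutional and attention networks with arbitrary weights. Its number of passes does not depend on the resolution (Theorem 3.1).
- We prove a lower bound with the same exponent for all attacks that query the network's head (Theorem 3.3). We also show that access to more than the loss and its input derivatives is necessary (Proposition 2.2).
- We obtain guarantees on the true robust risk for the constrained problem of [6]. For networks with shared weights, a bounded number of model-independent perturbations per image suffices, and the problem can be solved improperly in linear time (Theorem 4.2).

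The constants are too large to certify networks of practical size. The results determine which parameters govern the cost of attacking a network.

## 2 Problem formulation

We consider pairs $(\mathbf x,y)\sim\mathcal D$, where $\mathbf x$ is an $s\times s$ image with $c$ channels. Write $n=s^2$ and $d=cn$. A perturbed image is $\mathbf x+r\delta$, where $r\le1$ and $\delta\in\Delta=[-1,1]^d$. The letter $C$ denotes constants that depend only on $c$.

**The constrained robust objective.** Given a model $f_\theta$ and a loss $\ell$, define the robust and nominal risks

$$\mathcal R(\theta)=\mathbb E\max_{\delta\in\Delta}\ell(f_\theta(\mathbf x+r\delta),y),\qquad \mathcal N(\theta)=\mathbb E\,\ell(f_\theta(\mathbf x),y).$$

The problem posed in [6] is

$$P^\star=\min_{\theta\in\Theta}\ \mathcal R(\theta)\quad\text{subject to}\quad \mathcal N(\theta)\le\rho. \tag{P-CON}$$

For fixed $\theta$ and $(\mathbf x,y)$, we call $F(\delta)=\ell(f_\theta(\mathbf x+r\delta),y)$ the *landscape*. The *gap* of a perturbation $\delta$ is $\max_\Delta F-F(\delta)$.

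**Networks with local and global layers.** Fix an integer $R\ge1$. The *window* of a pixel $v$ consists of the pixels within $\ell_\infty$-distance $R$ of it. Let $\delta_v$ be the restriction of $\delta$ to this window.

A network may process windows arbitrarily. In addition, it may $L$ times average a feature vector over the image and broadcast the result to later layers. These averages lie in a real Hilbert space $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_L$ of any dimension, with closed unit ball $\mathbb B$.

Formally, there are features $\varphi_v(\delta_v;m)\in\mathbb B$, defined for $m\in\mathbb B$, whose $l$-th component depends on $m$ only through $m_1,\dots,m_{l-1}$. Put

$$\Phi(\delta;m)=\frac1n\sum_v\varphi_v(\delta_v;m).$$

A forward pass computes the unique solution $M(\delta)$ of $m=\Phi(\delta;m)$, which we call the *global state*. The landscape is $F(\delta)=\Psi(M(\delta))$, where the *head* $\Psi$ includes the loss.

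**Assumption 2.1.** There are constants $G\ge R$ and $\kappa\ge0$ such that:

1. Each $\varphi_v(\cdot;m)$ is $C^2$. Its first and second derivatives along directions of unit $\ell_\infty$-norm have norm at most $G$.
2. Each $\varphi_v(\delta_v;\cdot)$ is $\kappa$-Lipschitz.
3. The head $\Psi:\mathbb B\to\mathbb R$ is $1$-Lipschitz.

We call $\Lambda=(1+\kappa)^{2L}$ the *sensitivity*. A head with a different Lipschitz constant only rescales the target accuracy. We assume neither convexity nor weight sharing.

**Which networks are covered.** Convolutions, patch embeddings, windowed attention, and token-wise MLPs are local, and only such layers contribute to $R$. Strided tokens can be repeated over the pixels they represent. Global or regional average pooling, squeeze-and-excitation, and instance or group normalization are global layers.

Softmax attention is also a global layer, through its usual kernel representation [9]. The map $e(z)=(z^{\otimes j}/\sqrt{j!})_{j\ge0}$ satisfies $\langle e(q),e(z)\rangle=e^{\langle q,z\rangle}$. If token $u$ has key $z_u$ and value $w_u$, then

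$$\frac1n\sum_u e(z_u)\otimes(w_u,1)$$

determines the numerator and denominator of the attention output for every query. Inner products of such averages can be computed from the kernel.

To meet Assumption 2.1, rescale the pooled features and clip denominators smoothly from below, at levels never reached in a forward pass. Any fixed network of this kind with smooth activations, bounded inputs, and bounded position encodings then satisfies the assumption with constants independent of $n$.

**Why input gradients are not enough.** A *local query* to a function returns its restriction to an arbitrarily small neighborhood of a chosen point. In particular, it returns all derivatives there.

**Proposition 2.2.** *For every randomized attack that accesses the network only through $N$ local queries to $F$, there is a landscape with $L=R=G=1$ and $\max F=1/2$ on which the attack has expected loss at most $(N+1)e^{-d/8}$.*

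The proof, in Appendix C, is the familiar gradient-masking example. It applies to PGD and to the sampler of [6] at every temperature.

## 3 Lifted Langevin sampling

We lift the attack by treating the global state as a separate variable. Once this variable is frozen at a value $\hat m$, it remains to find a perturbation with $\Phi(\delta;\hat m)\approx\hat m$. The mismatch is a convex function of an average of local terms. Although it is non-convex in $\delta$, Langevin dynamics turns out to minimize it in a time independent of $n$.

> **Algorithm 1: Lifted Langevin sampler**
>
> 1. Draw $k$ pixels $v_1,\dots,v_k$ independently and uniformly. Draw independent uniform perturbations $z_1,\dots,z_k$ of their windows.
> 2. Run a forward pass on these windows, that is, solve $\hat m=\frac1k\sum_j\varphi_{v_j}(z_j;\hat m)$.
> 3. Set $U(\delta)=n\sqrt{a^2+\|\Phi(\delta;\hat m)-\hat m\|^2}$ and $\delta^0=0$.
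> 4. For $j=0,\dots,K-1$, with independent $\xi^j\sim N(0,I_d)$, set
> $$\delta^{j+1}=\Pi_\Delta\big[\delta^j-\eta\nabla U(\delta^j)+\sqrt{2\eta T}\,\xi^j\big]. \tag{1}$$
> 5. Return $\delta^K$.

Each step is one forward and backward pass with the broadcast statistics frozen. In a transformer, this means that every token attends to the $k$ sampled tokens.

**Theorem 3.1 (Worst-case perturbations at any resolution).** *Let Assumption 2.1 hold, let $\varepsilon\in(0,1/2]$, and let $s\ge CR\Lambda^2/\varepsilon^2$. Put*

$$Q=(G\Lambda/\varepsilon)^{CR^2\Lambda^2/\varepsilon^2}.$$

*There are parameters for Algorithm 1, depending only on $R,G,\Lambda,\varepsilon$ and with $k,K\le Q$, such that*

$$\Pr\big[\|M(\delta^K)-M(\delta^\star)\|\le\varepsilon\big]\ge1/Q\qquad\text{for every }\delta^\star\in\Delta. \tag{2}$$

*Consequently, the best of $\lceil Q\log(1/\beta)\rceil$ independent runs has gap at most $\varepsilon$ with probability at least $1-\beta$. For $\beta=\varepsilon$, its expected gap is at most $3\varepsilon$.*

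*For smaller $s$, the same conclusions hold for uniform samples from $\Delta$, with exponent $CR^2\Lambda^4/\varepsilon^4$.*

We prove this in Appendix B. Statement (2) says that the sampler reaches every attainable global state with probability bounded below independently of $n$. Its main ingredient is the following result, proved in Appendix A.

**Proposition 3.2 (Optimization without mixing).** *Let $\Phi(\delta)=\frac1n\sum_v\varphi_v(\delta_v)$, where the $\mathbb B$-valued features satisfy Assumption 2.1(1). Let $a\in(0,1/4]$ and $s\ge R/a^2$. Let $\psi:\mathcal H\to\mathbb R$ be convex, $1$-Lipschitz, and $C^2$, with $\|\nabla^2\psi\|\le1/a$. Set $U=n\,\psi\circ\Phi$ and $T=a/\log(G/a)$.*

*There are $\eta$ and $K\le(G/a)^{CR^2/a^2}$, depending only on $R,G,a$, such that iteration (1) satisfies, from any starting point,*

$$\mathbb E\,U(\delta^K)\le\min_\Delta U+C_0an,\qquad C_0=162+4c.$$

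Two older ideas underlie these results. Guessing an optimizer on a random sample is the exhaustive sampling of Arora, Karger, and Karpinski [10]. Analyzing lattice dynamics through free energy per site goes back to Holley [11]. Sampling alone does not enforce consistency between overlapping windows, and local dynamics alone fails by Proposition 2.2. The lifting lets each deal with the part that the other cannot.

**Optimality of the exponent.** The exponential dependence on $R^2/\varepsilon^2$ cannot be avoided, even if the features are known and computation is free.

**Theorem 3.3.** *Let $\varepsilon\le1/12$ and $G\ge(2R/\varepsilon)^C$. For infinitely many $s$, there are features satisfying Assumption 2.1 with $L=\Lambda=1$ for which the following holds. Any randomized attack that makes $N$ local queries to the head, and has expected gap at most $\varepsilon$ for every $1$-Lipschitz head, satisfies*

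$$N\ge G^{R^2/(C\varepsilon^2)}.$$

The proof is in Appendix C and uses wide features. A pass through the network makes at most one query to the head. Thus, for bounded $\Lambda$ and in the range of both theorems, the number of passes needed is $G^{\Theta(R^2/\varepsilon^2)}$.

We note two consequences for the framework of [6].

**Consequence I: bounded perturbation densities.** The perturbation distributions in [6] are square-integrable densities with respect to Lebesgue measure. On the landscapes of Proposition 2.2, any density with expected loss $1/4$ has squared norm at least $e^{d/8}/4$ relative to the uniform distribution. Relative to the output law of Algorithm 1, squared norm $Q$ suffices for gap $\varepsilon$: condition on the event in (2). A change of base measure therefore makes the distributional formulation accurate uniformly in the resolution.

**Consequence II: when lifting is unnecessary.** Suppose that $L=1$ and that $\Psi$ is the binary logistic loss of a linear head of norm at most one. Then $-\log\Psi$ is convex, with first and second derivatives bounded by one. Proposition 3.2 applies directly to Langevin dynamics on the log-loss, which is the Gaussian variant of the sampler in [6].

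## 4 Solving the constrained robust problem

Theorem 3.1 holds for all weights satisfying Assumption 2.1, including weights trained against the attack. If the assumption holds throughout $\Theta$, the risk under our attack lies in $[\mathcal R(\theta)-3\varepsilon,\mathcal R(\theta)]$ for every $\theta$. Training can therefore gain at most $3\varepsilon$ by masking gradients.

**Primal-dual training.** We combine the attack with a single-pass version of the primal-dual method of [6]. Start from any $\theta_1\in\Theta$ and $\nu_1=0$. For $j=1,\dots,S$, draw a fresh example and attack $\theta_j$ as in Theorem 3.1 with $\beta=\varepsilon$. Let $a_j(\theta)$ be the loss on the resulting perturbed example, and let $c_j(\theta)$ be the clean loss minus $\rho$. Update

$$\theta_{j+1}=\Pi_\Theta\big[\theta_j-\eta_p\nabla(a_j+\nu_jc_j)(\theta_j)\big],\qquad \nu_{j+1}=\Pi_{[0,\bar\nu]}\big[\nu_j+\eta_d\,c_j(\theta_j)\big].$$

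Return the average $\bar\theta$ of $\theta_1,\dots,\theta_S$.

**Proposition 4.1.** *Suppose that all landscapes satisfy Assumption 2.1 with common constants. Let $B\ge1$, and let $\Theta$ be compact and convex with diameter at most $B$. Let the loss be $[0,B]$-valued, and convex and $B$-Lipschitz in $\theta$. Suppose that $\rho\le B$ and that some $\theta'$ has $\mathcal N(\theta')\le\rho-\zeta$, where $\zeta>0$. With $\bar\nu=1+B/\zeta$ and suitable step sizes,*

$$\mathbb E\max\{\mathcal R(\bar\theta)-P^\star,\ \mathcal N(\bar\theta)-\rho,\ 0\}\le3\varepsilon+C\bar\nu B^2/\sqrt S.$$

This covers, for instance, training the last layer of any network from Section 2.

**Competing with all shared-weight networks.** Convexity in the weights can be removed if we allow a predictor outside the class. Assume that perturbed images have entries in $[0,1]$.

A network has *shared weights* if its features are $\varphi(p_v;m)$, where $p_v$ is the zero-padded window of its input and $\varphi$ does not depend on $v$. Fix $R,G,\kappa,L$ and a compact convex set $\mathcal K$ in a Euclidean space. Let $\mathcal F$ consist of all such networks, of any width, for which $\varphi$ is $G$-Lipschitz in $p_v$ (in $\ell_\infty$) and $\kappa$-Lipschitz in $m$, and whose output is a $1$-Lipschitz map from the global state to $\mathcal K$. Fix a bounded nonnegative loss that is convex and $1$-Lipschitz on $\mathcal K$.

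**Theorem 4.2.** *For every $\varepsilon\in(0,1/2]$, there are $N$ and $S$, independent of $n$ and $\mathcal D$, such that the following hold.*

1. *Given an image, one can draw $N$ perturbations in $O(n)$ arithmetic operations, without reference to any network. With probability at least $1-\varepsilon$, simultaneously for every $f\in\mathcal F$ and every label, one of them has gap at most $\varepsilon$.*
2. *Suppose that (P-CON) over $\mathcal F$ is feasible, with infimum $P^\star_{\mathcal F}$. An algorithm using $S$ examples and $O(n)$ operations returns a predictor $\hat f$ with*
$$\mathbb E\max\{\mathcal R(\hat f)-P^\star_{\mathcal F},\ \mathcal N(\hat f)-\rho,\ 0\}\le\varepsilon.$$

Both results are proved in Appendix D. By the first part, adversarial training over $\mathcal F$ is equivalent, up to $\varepsilon$, to training on the worst of $N$ copies of each image, prepared before training begins. The constants in Theorem 4.2 are iterated exponentials, and we do not claim that they are optimal.

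## 5 Conclusion

Sampling can replace the inner maximization of adversarial training for convolutional and attention networks. Langevin noise handles the non-convexity of the local layers, and a random sketch handles that of the global layers. The number of passes is independent of the resolution and has the optimal exponent in the receptive radius and the accuracy. We leave open the optimal dependence on the number of global layers, and whether trained networks have structure that makes the cost polynomial in $R$.

## A Proof of Proposition 3.2

The proof has three parts. We first establish a log-Sobolev inequality whose constant is independent of $n$, at the price of an additive defect $O(an/T)$. We then apply it to the reflected diffusion. Finally, we compare that diffusion with iteration (1).

### A.1 Preliminaries

A probability measure $\mu$ satisfies $\mathrm{LSI}(A)$ if $\operatorname{Ent}_\mu(u^2)\le A\int|\nabla u|^2d\mu$ for all smooth $u$. We use three standard facts [12]:

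- The uniform distribution on $[-1,1]$ satisfies $\mathrm{LSI}(1)$.
- A product of measures satisfying $\mathrm{LSI}(A)$ satisfies $\mathrm{LSI}(A)$.
- Reweighting a measure by $e^w$ multiplies its constant by at most $e^{\sup w-\inf w}$ (Holley–Stroock).

We also use that the Skorokhod reflection map on an interval is Lipschitz in the supremum norm on càdlàg paths, with an absolute constant [13].

Let $\pi\propto e^{-U/T}$ on $\Delta$, and note that $T\le1$. The oscillation of $U$ is at most $2n$, and $U$ is $nG$-Lipschitz in $\ell_\infty$. Each coordinate lies in at most $9R^2$ windows. Hence, for $\|w\|_\infty\le1$,

$$|\partial_iU|\le9R^2G,\qquad |(\nabla^2U\,w)_i|\le9R^2G+9R^2G^2/a.$$

The spectral norm of a symmetric matrix is at most its largest absolute row sum. So both $|\partial_iU|$ and $\|\nabla^2U\|$ are at most $J=18G^4/a$.

Choose $b\in[R/a,2R/a)$ of the form $2^jR$. Cut the image into blocks after every $b$ rows and columns. Since $b\ge4R$, each window meets at most four blocks. At most $4Rn/b\le4an$ windows meet more than one. If $n_B$ windows meet block $B$, then

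$$n_B\le4b^2,\qquad \sum_Bn_B\le4n.$$

For $x,y\in\Delta$, let $(y_B,x)$ denote $x$ with its coordinates in $B$ replaced by those of $y$. Put $g=\nabla\psi(\Phi(x))$ and $D_B=\Phi(y_B,x)-\Phi(x)$. Then $\|g\|\le1$ and $\|D_B\|\le2n_B/n$. Convexity and smoothness of $\psi$ give

$$0\le U(y_B,x)-U(x)-n\langle g,D_B\rangle\le\frac{2n_B^2}{an}. \tag{3}$$

### A.2 A defective log-Sobolev inequality

**Lemma A.1.** *For all $x,y\in\Delta$,*

$$\sum_B\big[U(y_B,x)-U(x)\big]\le U(y)-U(x)+160an.$$

*Proof.* Consider the vector $n\big(\sum_BD_B-\Phi(y)+\Phi(x)\big)$. A window inside one block contributes zero. A window meeting $j\le4$ blocks contributes a signed sum of $2j$ vectors in $\mathbb B$. The vector therefore has norm at most $32an$.

Convexity gives $n\langle g,\Phi(y)-\Phi(x)\rangle\le U(y)-U(x)$. The remainders in (3) sum to at most $32b^2/a\le128R^2/a^3$. This is at most $128an$ because $n\ge R^2/a^4$. ∎

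**Lemma A.2.** *Every conditional distribution of $\pi$ on a block, given the other coordinates, satisfies $\mathrm{LSI}(A)$ with*

$$A=e^{576R^2/(aT)}=(G/a)^{576R^2/a^2}.$$

*Proof.* We use recursive bisection, as is usual for spin systems [14]. Take a rectangle with sides at most $w=2^iR$. Consider a measure on its coordinates with density proportional to $\exp(-\sum_v\chi_v/T)$, where $|\chi_v|\le1$ and $\chi_v$ depends only on the window of $v$. We claim that it satisfies $\mathrm{LSI}(e^{32Rw/T})$.

For $w=R$, at most $9R^2$ windows meet the rectangle, and Holley–Stroock proves the claim. For $w\ge2R$, split the rectangle into at most four rectangles with sides at most $w/2$. At most $4R(w+2R)\le8Rw$ windows meet two of them. Deleting these terms leaves a product measure, whose constant is at most $e^{16Rw/T}$ by induction. Restoring them costs another factor $e^{16Rw/T}$. This proves the claim.

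As a function of $y_B$, the term $n\langle g,D_B\rangle$ in (3) has this form, up to an additive constant. It contributes $32Rb\le64R^2/a$ to $T\log A$. The remainder in (3) has oscillation at most $32b^4/(an)\le512R^2/a$. One more application of Holley–Stroock finishes the proof. ∎

**Lemma A.3.** *For all $u\in H^1(\Delta)$,*

$$\operatorname{Ent}_\pi(u^2)\le A\int|\nabla u|^2d\pi+\frac{160an}{T}\int u^2d\pi.$$

*Proof.* By density and homogeneity, we may assume that $u$ is smooth and that $\mu=u^2\pi$ is a probability measure. Draw $X\sim\mu$ and $Y\sim\pi$ independently. Write $h$ for differential entropy, which is finite for all variables below. Then

$$\mathrm{KL}(\mu\|\pi)=h(Y)-h(X)+\frac{\mathbb EU(X)-\mathbb EU(Y)}T.$$

Let $I_B$ be the $\mu$-average of the relative entropy between the conditional distributions of $\mu$ and $\pi$ on $B$. Explicitly,

$$I_B=-h(X_B\mid X_{B^c})+\frac{\mathbb EU(X)}T+\mathbb E\log\int e^{-U(y_B,X)/T}dy_B.$$

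Apply the Gibbs variational principle to the last term, using the law of $Y_B$ as the trial distribution. This gives

$$I_B\ge h(Y_B)-h(X_B\mid X_{B^c})-\frac{\mathbb E[U(Y_B,X)-U(X)]}T.$$

By the chain rule for entropy, $\sum_Bh(Y_B)\ge h(Y)$ and $\sum_Bh(X_B\mid X_{B^c})\le h(X)$. Summing over blocks and applying Lemma A.1, we obtain

$$\sum_BI_B\ge\mathrm{KL}(\mu\|\pi)-160an/T.$$

Finally, Lemma A.2 gives $I_B\le A\int|\nabla_Bu|^2d\pi$. ∎

### A.3 The reflected diffusion

Let $q_t$ be the law at time $t$ of the diffusion with drift $-\nabla U$ and noise $\sqrt{2T}\,dW$, reflected at the faces of $\Delta$ and started at $\delta^0$. This diffusion is reversible for $\pi$, with Dirichlet form $T\int|\nabla u|^2d\pi$. Put

$$u_t=dq_t/d\pi,\qquad H(t)=\log\int u_t^2\,d\pi.$$

We first bound $H$ at $t_0=1/T$. Without drift, the coordinates are independent. The cosine expansion of the Neumann heat kernel bounds the density of each, relative to the uniform distribution, by $1+2\sum_{j\ge1}e^{-j^2\pi^2/4}\le2$, where $\pi$ denotes the numerical constant. The Girsanov density for the drift has second moment at most $e^{J^2d/(2T^2)}$. The density of the uniform distribution relative to the Gibbs measure is at most $e^{2n/T}$. Hence

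$$H(t_0)\le d\log2+\frac{J^2d}{2T^2}+\frac{2n}T\le\frac{CJ^2n}{T^2}.$$

Since $\int u_t\,d\pi=1$, Jensen's inequality under the probability measure proportional to $u_t^2\pi$ gives $\mathbb E\log u_t\ge-\log\mathbb E[1/u_t]=H(t)$. It follows that $\operatorname{Ent}_\pi(u_t^2)\ge H(t)\int u_t^2d\pi$. For $t>t_0$, Lemma A.3 now yields

$$H'(t)=-2T\,\frac{\int|\nabla u_t|^2d\pi}{\int u_t^2d\pi}\le-\frac{2T}A\Big(H(t)-\frac{160an}T\Big).$$

Fix $t=t_0+\frac A{2T}\log\frac{CJ^2}{aT}$. Then $1\le t\le(G/a)^{CR^2/a^2}$ and

$$H(t)\le161an/T. \tag{4}$$

### A.4 Discretization

Set $\eta=t/K$, and generate the noise in (1) from the increments of a Brownian motion $W$. Define

$$Z_\tau=\delta^0-\int_0^\tau\nabla U(\delta^{\lfloor\sigma/\eta\rfloor})\,d\sigma+\sqrt{2T}\,W_\tau,$$

and let $X$ be the coordinatewise Skorokhod reflection of $Z$ in $[-1,1]$. The reflection of the step path $Z_{\eta\lfloor\tau/\eta\rfloor}$ is exactly $\delta^{\lfloor\tau/\eta\rfloor}$. Use the Lipschitz property of reflection and the Gaussian tail bound on each of the $K$ time intervals. For $\eta\le1$ and every coordinate $i$, we get

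$$\mathbb E\sup_{\tau\le t}\big|X_{\tau,i}-\delta_i^{\lfloor\tau/\eta\rfloor}\big|^2\le CJ^2\eta\log(2K)=:\omega^2.$$

Take $K=\lceil(CtJ^2/a)^4\rceil$. Then $K\le(G/a)^{CR^2/a^2}$ and $tJ^2\omega^2\le a^2$.

The process $X$ is a reflected diffusion whose drift differs from $-\nabla U(X_\tau)$ by a bounded adapted error. The mean squared norm of this error is at most $J^2\omega^2d$. Let $\mu$ be the law of $X_t$. Girsanov's theorem and data processing give

$$\mathrm{KL}(\mu\|q_t)\le\frac{tJ^2\omega^2d}{4T}\le\frac{a^2d}{4T}.$$

By the Donsker–Varadhan inequality, $\mathbb E_\mu\log u_t\le\mathrm{KL}(\mu\|q_t)+H(t)$. Together with (4), this gives

$$\mathrm{KL}(\mu\|\pi)\le2\,\mathrm{KL}(\mu\|q_t)+H(t)\le(161+c)an/T.$$

The points within $\ell_\infty$-distance $a/G$ of a minimizer of $U$ have uniform measure at least $(a/2G)^d$, and $U\le\min U+an$ on them. Since $\mathrm{KL}(\mu\|\mathrm{unif})\ge0$,

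$$\begin{aligned}\mathbb E_\mu U&\le T\,\mathrm{KL}(\mu\|\pi)-T\log\mathbb E_{\mathrm{unif}}e^{-U/T}\\&\le\min U+(162+c)an+Td\log(2G/a).\end{aligned}$$

The last term is at most $2can$. Finally, $\mathbb E|U(X_t)-U(\delta^K)|\le J\omega d\le can$. This proves Proposition 3.2. ∎

## B Proof of Theorem 3.1

We begin with a stability bound for forward passes.

**Lemma B.1.** *Let $\Gamma:\mathbb B\to\mathbb B$ be $\kappa$-Lipschitz, with $l$-th component depending only on the first $l-1$ components of its argument. Then $\Gamma$ has a unique fixed point $m^\circ$, and every $m\in\mathbb B$ satisfies*

$$\|m-m^\circ\|\le(1+\kappa)^{L-1}\|m-\Gamma(m)\|.$$

*Proof.* The iterate $\Gamma^L$ is constant, and its value is the unique fixed point. Telescoping along $m,\Gamma(m),\dots,\Gamma^L(m)$ gives the factor $\sum_{j<L}\kappa^j\le(1+\kappa)^{L-1}$. ∎

Set $a=\varepsilon/((2C_0+5)\Lambda)$ and $k=\lceil2/a^2\rceil$, and take $T,\eta,K$ from Proposition 3.2. The hypothesis on $s$ is $s\ge R/a^2$. Fix $\delta^\star$ and write $m^\star=M(\delta^\star)$.

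**Step 1: the sketch finds the global state.** The vectors $\varphi_{v_j}(\delta^\star_{v_j};m^\star)$ are independent, lie in $\mathbb B$, and have mean $m^\star$. Their average has mean squared error at most $1/k$. It is therefore within $a$ of $m^\star$ with probability at least $1/2$.

A window has at most $9cR^2$ coordinates. Given the sampled pixels, the event that $\|z_j-\delta^\star_{v_j}\|_\infty\le a/G$ for all $j$ thus has probability at least $(a/2G)^{9cR^2k}$. When both events occur,

$$\Big\|m^\star-\frac1k\sum_j\varphi_{v_j}(z_j;m^\star)\Big\|\le2a.$$

Applying Lemma B.1 to the sketch gives

$$\|\hat m-m^\star\|\le2a(1+\kappa)^{L-1}. \tag{5}$$

**Step 2: Langevin dynamics realizes it.** Condition on a sketch satisfying (5). Since $\Phi(\delta^\star;m^\star)=m^\star$,

$$\|\Phi(\delta^\star;\hat m)-\hat m\|\le(1+\kappa)\|\hat m-m^\star\|\le2a(1+\kappa)^L.$$

Thus $\min U/n\le3a(1+\kappa)^L$. The function $\psi(m)=\sqrt{a^2+\|m-\hat m\|^2}$ satisfies the hypotheses of Proposition 3.2. By Markov's inequality, with probability at least $1/2$,

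$$\|\Phi(\delta^K;\hat m)-\hat m\|\le U(\delta^K)/n\le(2C_0+3)\,a(1+\kappa)^L.$$

**Step 3: return to the original network.** Apply Lemma B.1 to $\Phi(\delta^K;\cdot)$ and add (5). We obtain

$$\|M(\delta^K)-m^\star\|\le(2C_0+5)\Lambda a=\varepsilon.$$

The probability of all these events is at least $\frac14(a/2G)^{9cR^2k}\ge1/Q$, which proves (2).

For the statements about the gap, take $\delta^\star$ to be a maximizer of $F$. The head is $1$-Lipschitz, so a successful run has gap at most $\varepsilon$ and any run has gap at most $2$. All $N$ runs fail with probability at most $e^{-N/Q}$.

Suppose finally that $s<R/a^2$. Lemma B.1 gives $\|M(\delta)-M(\delta^\star)\|\le\Lambda G\|\delta-\delta^\star\|_\infty$. A uniform sample therefore succeeds with probability at least $(\varepsilon/2\Lambda G)^{cn}$, and $n<R^2/a^4$. ∎

## C Proofs of the lower bounds

Both proofs use the following observation. Fix the randomness of an attack and run it on the zero function, recording its $N$ queries and its output. The attack behaves identically on any function whose closed support avoids these $N+1$ points.

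### C.1 Proof of Proposition 2.2

For a uniformly random $u\in\{-1,1\}^d$, let

$$F_u(\delta)=\big[\langle u,\delta\rangle/d-1/2\big]_+.$$

This landscape has one pooled linear feature and maximum $1/2$. By Hoeffding's inequality, any fixed point of $\Delta$ lies in its support with probability at most $e^{-d/8}$. Take a union bound over the $N+1$ points and average over $u$. ∎

### C.2 Proof of Theorem 3.3

**Features.** Let $k=\lfloor1/(144\varepsilon^2)\rfloor$ and $q=\lfloor\sqrt G/(\pi R^2)\rfloor$. The hypothesis on $G$ ensures that $q\ge G^{1/4}\ge(2k)^4$. Let $s$ be a multiple of $kR$, divide the image into $R\times R$ tiles, and use only one channel. Define

$$u(t)=q^{-1/2}(e^{\mathrm i\pi jt})_{j=0}^{q-1},\qquad \varphi(z)=\bigotimes_{i=1}^{R^2}u(z_i),$$

viewing the complex space as a real Hilbert space. The feature at a pixel is $\varphi$ applied to its tile.

We have $\|\varphi\|=1$. Its first and second directional derivatives are bounded by $\pi qR^2$ and $(\pi qR^2)^2$, both of which are at most $G$. On the grid $\{-1+2j/q:0\le j<q\}^{R^2}$, its values are orthonormal. Call them $e_1,\dots,e_P$, where $P=q^{R^2}$.

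**Separated global states.** For each $k$-subset $I\subset[P]$, the state $m_I=\frac1k\sum_{i\in I}e_i$ is attainable, because $k$ divides the number of tiles. A given $k$-subset shares more than $k/2$ elements with at most $2^kP^{k/2}$ subsets of size $k$. Greedy selection therefore gives a family $\mathcal I$ whose pairwise intersections have size at most $k/2$, with

$$|\mathcal I|\ge\frac{(P/k)^k}{2^kP^{k/2}}\ge P^{k/4}.$$

Distinct members satisfy $\|m_I-m_{I'}\|\ge1/\sqrt k$.

**Heads.** Put $\gamma=1/(3\sqrt k)\ge4\varepsilon$ and $\Psi_I(m)=[\gamma-\|m-m_I\|]_+$. These heads are $1$-Lipschitz and have disjoint closed supports. Each resulting landscape has maximum $\gamma$.

For uniform $I\in\mathcal I$, the attack has expected loss at most $\gamma(N+1)/|\mathcal I|$. An expected gap of at most $\varepsilon$ therefore requires

$$N+1\ge\tfrac34P^{k/4}\ge\tfrac34G^{R^2k/16}.$$

Since $k\ge1/(288\varepsilon^2)$, the theorem follows. ∎

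## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

This is the standard stochastic saddle-point argument [16], with an additional term for the attack. Let $\theta^\star$ solve (P-CON), and let $r_j(\theta)$ be the worst-case loss on the $j$-th example. The gap $e_j=r_j(\theta_j)-a_j(\theta_j)$ is nonnegative, and $\mathbb Ee_j\le3\varepsilon$.

Online projected gradient descent on a set of diameter $D$, with gradients bounded by $D'$ and step size $D/(D'\sqrt S)$, has regret at most $DD'\sqrt S$ [15]. Apply this to both updates and add the two bounds. Since $a_j(\theta^\star)\le r_j(\theta^\star)$, every $\nu\in[0,\bar\nu]$ satisfies

$$\sum_j\big[r_j(\theta_j)+\nu c_j(\theta_j)\big]\le\sum_j\big[r_j(\theta^\star)+\nu_jc_j(\theta^\star)+e_j\big]+C\bar\nu B^2\sqrt S.$$

Replace $r_j(\theta_j)$, $c_j(\theta_j)$, $r_j(\theta^\star)$, and $\nu_jc_j(\theta^\star)$ by their conditional expectations given the past. The four errors are martingales that do not depend on $\nu$. Their total contribution, maximized over $\nu$, has expected absolute value at most $C\bar\nu B\sqrt S$. Convexity and the feasibility of $\theta^\star$ then give

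$$\mathcal R(\bar\theta)-P^\star+\bar\nu\,[\mathcal N(\bar\theta)-\rho]_+\le Z,$$

where $Z\ge0$ and $\mathbb EZ\le3\varepsilon+C\bar\nu B^2/\sqrt S$.

Strict feasibility provides an optimal multiplier $\nu^\star\le B/\zeta$, for which $\mathcal R(\bar\theta)-P^\star\ge-\nu^\star[\mathcal N(\bar\theta)-\rho]_+$. Since $\bar\nu-\nu^\star\ge1$, both the excess risk and the constraint violation are at most $Z$. ∎

### D.2 Proof of Theorem 4.2

Choose a smooth partition of unity $w_1,\dots,w_p$ on the cube of possible windows, with supports of $\ell_\infty$-diameter at most $\tau=\varepsilon/(4\Lambda G)$. Define the histogram of an image by

$$\mathsf H(\mathbf x)=\frac1n\sum_v\big(w_1(p_v),\dots,w_p(p_v)\big).$$

Pick a point $z_i$ in the support of each $w_i$. For every network in $\mathcal F$ and every $m$, the feature $\varphi(p_v;m)$ is within $G\tau$ of $\sum_iw_i(p_v)\varphi(z_i;m)$. So for any fixed $m$, the pooled features of two images differ by at most $2G\tau$ plus the $\ell_1$-distance between their histograms. By Lemma B.1,

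$$\|f(\mathbf x)-f(\mathbf x')\|\le\varepsilon/2+\Lambda\|\mathsf H(\mathbf x)-\mathsf H(\mathbf x')\|_1\qquad\text{for all }f\in\mathcal F. \tag{6}$$

**Part 1.** The map $\delta\mapsto\mathsf H(\mathbf x+r\delta)$ is a global state with $L=1$ and with derivative bounds independent of $n$. Apply Theorem 3.1 to it with accuracy $\varepsilon'=\varepsilon/(4\Lambda\sqrt p)$.

The attainable histograms have a Euclidean $\varepsilon'$-net consisting of at most $(3/\varepsilon')^p$ attainable points. By (2) and a union bound, a number of samples independent of $n$ comes within $\varepsilon'$ of every net point with probability at least $1-\varepsilon$. Every attainable histogram is then within $\ell_1$-distance $\varepsilon/(2\Lambda)$ of a sampled one, and (6) gives the claim. Each Langevin step costs $O(n)$ operations.

**Part 2.** Choose a finite Lipschitz partition of unity $(\chi_i)$ on the unit ball of $\mathbb R^p$, with supports of $\ell_1$-diameter at most $\varepsilon/(2\Lambda)$. Consider the model

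$$f_\theta(\mathbf x)=\sum_i\chi_i(\mathsf H(\mathbf x))\,\theta_i,\qquad\theta_i\in\mathcal K.$$

Given $f\in\mathcal F$, set $\theta_i=f(\mathbf x^i)$ for any image $\mathbf x^i$ with $\chi_i(\mathsf H(\mathbf x^i))>0$. If there is no such image, choose $\theta_i$ arbitrarily. By (6), $f_\theta$ is uniformly within $\varepsilon$ of $f$.

It follows that (P-CON) for this model, at level $\rho+2\varepsilon$, has value at most $P^\star_{\mathcal F}+\varepsilon$ and is strictly feasible with slack $\varepsilon$. The model is linear in $\theta$. Its parameter dimension, diameter, and Lipschitz constants are independent of $n$. After rescaling the loss by a constant, its landscapes satisfy Assumption 2.1.

Proposition 4.1 therefore gives expected error $O(\varepsilon)$ with a number of examples independent of $n$, each processed in $O(n)$ operations. Replacing $\varepsilon$ by a constant fraction of itself completes the proof. ∎

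## E Further related work

**Attacks with guarantees.** Earlier guarantees cover penalized objectives that are concave [17], quadratic classifiers with an enlarged attack radius [18], and convolutional networks with random weights [19]. Convergence results for overparameterized adversarial training control the loss against the attack used in training [20]. We know of no earlier attack with a resolution-independent guarantee for deep convolutional or attention networks with arbitrary weights.

**Markov chains that do not mix.** Liu et al. [21] derive optimization guarantees from local stationarity. Hutchcroft, Rospuskova, and Tamuz [22] show that logit dynamics achieves near-optimal coordination on amenable graphs in size-independent time. Defective entropy inequalities for convex functionals of exchangeable particles appear in the theory of mean-field Langevin dynamics [23]. These works and [11] are the closest precedents for Proposition 3.2, which treats overlapping local features and a convex global interaction together, in discrete time.

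**Approximation schemes and feature matching.** Our block decomposition follows the approach to planar optimization in [24], and the sketch follows [10]. Planar and dense constraint satisfaction problems are unified in [25], where the objective is a sum of constraints. Here local and global layers are composed nonlinearly. Matching hidden activations has been used for attacks [26] and texture synthesis [27], and restraining collective variables is the basis of umbrella sampling [28]. Theorem 3.1 supplies a distribution over targets for which such matching provably reaches the worst-case loss.
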